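# Exponential Complexity of the Constant-Stepsize Gradient Projection Method for Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known polynomial complexity bound for Bertsekas's gradient projection routing algorithm assumes a bounded number of active paths per origin–destination pair. These paths, however, are created by the algorithm itself. In this paper, we show that no polynomial bound holds for convex link costs with bounded derivatives once the assumption is dropped. We construct bounded-degree networks with $n$ nodes and 13 origin–destination pairs on which the unscaled algorithm, started from minimum-hop paths, needs $2^{\Omega(n)}$ iterations to reach a fixed relative accuracy, whatever constant stepsize is used. Unless the stepsize is exponentially small, this accuracy is never reached. The result covers all-at-a-time updates and, for a specified order of the sources, one-source-at-a-time updates. The second derivatives of the link costs are not bounded away from zero. For bounded degree and a bounded number of pairs, the worst-case complexity at the best constant stepsize is exponential in the network diameter, and this is tight. Recomputing the stepsize from the current number of paths per link can take $2^{\Omega(1/\varepsilon)}$ iterations for relative accuracy $\varepsilon$.**

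***Index Terms*—Algorithm complexity, gradient projection, lower bounds, routing.**

## NOMENCLATURE

| | |
|---|---|
| OD | Origin–destination. |
| GP | Gradient projection. |
| AAA, OSA | All-at-a-time, one-source-at-a-time. |
| $n$, $h_{\min}$ | Number of nodes, diameter in hops. |
| $N_{\max}$ | Largest number of active paths on one link. |
| $D^*$ | Optimal cost. |
| $T(\varepsilon)$ | Number of sweeps until the cost first falls to $(1+\varepsilon)D^*$ or below. |

## I. INTRODUCTION

The gradient projection (GP) algorithm of Bertsekas [1], [2] is a standard method for optimal routing and traffic assignment [3]. For each OD pair, it finds a shortest path and moves flow onto that path from the other active paths. In this paper, we study its complexity when no limit is placed on the number of paths it generates.

The algorithm converges for sufficiently small constant stepsizes [4], and a linear rate is known [5], with constants that depend on the instance. The dependence on the network size was made explicit in [6], [7]. The closest work is that of Tsai, Antonio, and Huang [7], who obtain $O(\varepsilon^{-2}h_{\min}N_{\max})$ iterations with a stepsize of order $1/(h_{\min}N_{\max})$. They assume $\Theta(1)$ active paths per OD pair, which gives $N_{\max}=O(n^2)$ and a polynomial running time. If a run fails to converge, they suggest retrying with a smaller stepsize.

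This prescription is circular. The stepsize is chosen from $N_{\max}$, but $N_{\max}$ counts paths that the run creates, and so it depends on the stepsize. We therefore ask: *is there always a constant stepsize with which the algorithm, started from single paths, reaches a fixed accuracy in polynomially many iterations?*

The answer is no. It is familiar that simultaneous shifts onto one path can overshoot [2]. We show that reducing the stepsize need not remove the overshoot. In our networks, halving the stepsize roughly doubles the number of active paths, until the stepsize is exponentially small. The resulting overshoot repeatedly erases the progress made, and the algorithm cycles.

This result differs from the lower bounds known to us for related methods. The sparsity bounds for the Frank–Wolfe method are polynomial [9]. The exponential bound for Wolfe's minimum-norm-point method concerns exact termination [10]. Our bound holds at a fixed accuracy, on instances that the flow deviation method [8] solves in $O(1/\varepsilon)$ iterations for every $n$, by the standard estimate [9]. Methods with a line search, such as those of [11], are not covered.

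We should comment on the cost functions. Ours are smooth and convex, with bounded first and second derivatives, but some are linear or nearly linear. The model of [7] also has a positive lower bound on the link second derivatives, although the proof of its main theorem does not use it. We make no claim for M/M/1 costs.

Section II describes the problem and the algorithm, and Section III states the results. Section IV proves the main lower bound. Section V proves the upper bound and treats the adaptive stepsize. Section VI concludes the paper, and the Appendix proves Lemma 1.

## II. OPTIMAL ROUTING PROBLEM AND THE GRADIENT PROJECTION ALGORITHM

We are given a directed graph, a set $W$ of OD pairs, and demands $r_w$. Let $P_w$ be the set of all simple paths of pair $w$. A routing assigns flows $x_p\ge0$ with $\sum_{p\in P_w}x_p=r_w$. A path is *active* if its flow is positive. The cost to be minimized is

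$$D(x)=\sum_e D_e(f_e),\qquad f_e=\sum_{p\ni e}x_p .$$

The *length* of link $e$ is $D_e'(f_e)$, and the length $d_p$ of a path is the sum of its link lengths.

To update pair $w$, the algorithm chooses a shortest path $\bar p\in P_w$, breaking ties by a fixed ordering of $P_w$. It sets

$$x_p\leftarrow\big[x_p-\alpha(d_p-d_{\bar p})\big]^+,\qquad p\ne\bar p, \tag{1}$$

and puts the rest of the demand on $\bar p$. This is the algorithm of [7] with all scaling factors equal to one.

An AAA iteration updates all pairs simultaneously. An OSA iteration updates the pairs of one origin, and the origins take turns in a fixed order. A *sweep* updates every pair once.

## III. COMPUTATION MODEL AND COMPLEXITY RESULTS

We make the following assumptions, with constants $\delta,r,\gamma,\lambda\ge2$ independent of $n$.

- **(A1)** The graph is strongly connected, its out-degrees are at most $\delta$, and $1\le r_w\le r$.
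- **(A2)** Each $D_e$ is twice continuously differentiable, $D_e(0)=0$, and $1\le D_e'\le\gamma$ and $0\le D_e''\le\lambda$ on $[0,\sum_w r_w]$.
- **(A3)** Initially, each demand is routed on one minimum-hop path.

*Theorem 1:* There are a constant $\varepsilon_0>0$ and arbitrarily large networks satisfying (A1)–(A3), with $|W|=13$ and $h_{\min}=\Theta(n)$, for which the following holds. Each network has a tie-breaking order, an order of the origins, and a threshold $\alpha_*=2^{-\Theta(n)}$ such that, under both AAA and OSA:

- (a) for every constant stepsize $\alpha\ge\alpha_*$, the cost exceeds $(1+\varepsilon_0)D^*$ at every iteration;
- (b) for every constant stepsize $\alpha<\alpha_*$, we have $T(\varepsilon_0)\ge2^{\Omega(n)}$.

One network serves for all stepsizes, so tuning the stepsize to the instance does not help. The next result shows that the exponent has the right order.

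*Theorem 2:* Under (A1)–(A3), there is a constant stepsize for which $T(\varepsilon)\le |W|^4\,2^{O(h_{\min})}\varepsilon^{-2}$ for $0<\varepsilon\le1$, under both policies.

One might try to break the circularity by recomputing the stepsize. Let $N(k)$ be the largest number of active paths on a link at iteration $k$.

*Theorem 3:* Fix $\beta>0$ and use the stepsize $\alpha(k)=\beta/(h_{\min}N(k))$. For every sufficiently small $\varepsilon$, there is a network satisfying (A1)–(A3), with one OD pair and $O(1/\varepsilon)$ nodes, on which $T(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$. The constant in the exponent may depend on $\beta$.

## IV. PROOF OF THE LOWER BOUND FOR CONSTANT STEPSIZES

We specify each link by its length function and work in convenient units. Assumptions (A1)–(A3) are restored at the end of the section. Let $q$ be a large integer, and put

$$C=400,\qquad M=\lfloor2^{q/C}\rfloor,\qquad \eta=M^{-4}.$$

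### A. A Subnetwork That Generates Paths

*Lemma 1:* There exist $\theta_1,\dots,\theta_q\in[1/3,2/3]$ with the following property. For every set $I$ of $C$ integers in $\{0,\dots,M-1\}$, there is a $j$ such that the points $k\theta_j \bmod 1$, $k\in I$, do not lie in an arc of length $3/4$.

A *ladder* for a pair $w$ consists of $q$ stages in series. Stage $j$ has two parallel links, labeled 1 and 0, with respective lengths

$$\frac{1+\eta(1-\theta_j)f/r_w}{q},\qquad \frac{1+\eta\theta_jf/r_w}{q}.$$

Only pair $w$ will use this ladder, so every route through it has length in $[1,1+\eta]$. Let $X$ be the flow through the ladder, and let $\xi_j$ be the flow on link 1 of stage $j$ minus $\theta_jX$. A shortest route takes link 1 if $\xi_j<0$, and link 0 if $\xi_j>0$.

Each pair with a ladder will use one *direct path* and $2^q$ *ladder paths* that coincide outside the ladder. Its *gap* $g$ is the length of the direct path minus that of a ladder path, with the ladder counted as having length 1. From (1), we get three facts.

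- **(F1)** If $g>\eta$, a ladder path is chosen. The direct path loses an amount in $[\alpha(g-\eta),\alpha g]$, or all its flow if that is less.
- **(F2)** If $g<0$, the direct path is chosen. Each ladder path loses at least $\alpha|g|$, or all its flow if that is less.
- **(F3)** In every case, the direct path loses at most $\alpha[g]^+$, and each ladder path loses at most $\alpha([-g]^++\eta)$.

We call flow moved from one ladder path to another *exchange*. It amounts to at most $\alpha\eta$ per active path and update.

*Lemma 2:* Consider at most $M$ consecutive updates with $g>\eta$, in which the direct path loses amounts $S_0,S_1,\dots$, with $S_0>0$. Suppose that $\sum_k|S_{k+1}-S_k|$ and the total exchange are each at most $S_0/100$. Let $E=\max_j|\xi_j|$ at the start. Then, after the first $\lceil4E/S_0\rceil$ updates, no path is chosen $C$ times.

*Proof:* Rescale so that $S_0=1$; then $S_k\in[0.99,1.01]$. Fix a stage and drop its index. Let $b_k$ be the label chosen at update $k$. Then

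$$\xi(k+1)=\xi(k)+S_k(b_k-\theta)+\zeta_k,\qquad \sum_k|\zeta_k|\le0.01 .$$

Here $b_k=1$ implies $\xi(k)\le0$, and $b_k=0$ implies $\xi(k)\ge0$. The interval

$$[-1.01\theta-0.01,\ 1.01(1-\theta)+0.01]$$

is therefore invariant. Outside it, $\xi$ moves toward it by at least $0.32$ per update and cannot jump over it. Thus $\xi$ is inside after $\lceil4E\rceil$ updates.

From then on, $t_k=\xi(k)/S_k$ lies in $[-0.7,0]$ when $b_k=1$, and in $[0,0.7]$ when $b_k=0$. Moreover,

$$t_{k+1}=t_k+b_k-\theta+\omega_k,\qquad \omega_k=\frac{\zeta_k+t_{k+1}(S_k-S_{k+1})}{S_k},$$

with $\sum|\omega_k|\le0.02$. Summing modulo 1 shows that, over all $k$ with a given label, the points $k\theta$ lie in an arc of length $0.72$. A path chosen $C$ times would give this conclusion in every stage, contrary to Lemma 1. **Q.E.D.**

Each stage acts as a sigma–delta modulator, whose description as a circle rotation is classical [12].

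### B. The Network

Fix the absolute constants

$$R=70C,\quad G=1000R,\quad B=4R,\quad V=(G+5)(R+1),\quad \Lambda=2CG,$$
$$\kappa_1=100C,\quad \kappa_2=1000B^2\kappa_1^2,\quad \sigma=\frac1{100\kappa_2},\quad Y=10\Lambda .$$

Let $\psi$ be smooth, odd, and nondecreasing, with $\psi(t)=t$ for $|t|\le1/2$ and $\psi(t)=1$ for $t\ge2$. Let $H_\tau$ be smooth and nondecreasing, with

$$H_\tau(f)=\begin{cases}-4,& f\le V,\\ 0,& V+1\le f\le3V+\tau,\\ \Lambda,& f\ge3V+\tau+\sigma/2.\end{cases}$$

We take $H_\tau$ independent of $\tau$ on $[V,V+1]$.

A *cell* with parameters $(\kappa,\tau)$ has three OD pairs, each with its own origin, destination, and ladder. It also has three disjoint *shared links* $a,b,c$, with respective lengths

$$5+\psi\big(\kappa(f-R)\big),\qquad 7+2\psi\Big(\frac{f-R-1-3V}{2}\Big),\qquad 5+H_\tau(f).$$

The intended routes are as follows.

| Pair | Demand | Ladder paths | Direct path |
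|---|---|---|---|
| 1 | $R$ | ladder, $a$, $b$ | $c$ |
| 2 | $1$ | ladder, $b$ | $a$, $c$ |
| 3 | $4V$ | ladder, $b$, $c$ | a private link |

All remaining links have constant length. Connectors of length $2Y$ lead from $a$ to $b$, from $a$ to $c$, and from $b$ to $c$. Each of the five routes through shared links has its own entry link and exit link. These have length $Y$ each if the route uses two shared links, and $2Y$ each if it uses one. The private link has length $4Y$. Finally, add $8$, $-2$, and $G+11$ to the first links of the three direct paths, respectively.

Every intended path has length at most $4Y+\Lambda+G+30$. The other paths in a cell pass through $ac$ or $abc$ for pair 1, and through $ab$, $bc$, or $abc$ for pair 2. They have length at least $5Y-2$ and are never chosen.

The network consists of four cells, one for each

$$(\kappa,\tau)\in\{\kappa_1,\kappa_2\}\times\{2\sigma,4\sigma\},$$

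and a thirteenth pair. This pair has demand 1 and two parallel links of length $1+f/\alpha_0$, where $\alpha_0$ is a sufficiently small absolute constant. A hub with links of length $5Y$ from every destination and to every origin makes the graph strongly connected. The hub is never used.

The four cells have the same tie-breaking order, and OSA visits the pairs of each cell in the order 1, 2, 3. Initially, all flow in the cells is on the direct paths, and the thirteenth pair uses one link.

Within a cell, let $u_1,u_2$ be the direct flows of pairs 1 and 2, and let $Z$ be the ladder flow of pair 3. Put

$$u=u_1+u_2,\qquad y=u_1-u_2,\qquad z=Z-3V.$$

The flows on $a,b,c$ are $R-y$, $R+1-u+Z$, and $Z+u$. Write

$$F=\psi(\kappa y),\qquad Q=2+2\psi\big((z-u)/2\big),\qquad H=H_\tau(Z+u).$$

The three gaps are then

$$g_1=2+F-Q+H,\qquad g_2=2-F-Q+H,\qquad g_3=G-Q-H. \tag{2}$$

The cell is designed to work as follows. Pairs 1 and 2 fill their ladders while $Z$ rises slowly. Congestion on $b$ then makes them withdraw. Each has $\Omega(1/\alpha)$ active paths, so they overshoot alternately across $a$, with a gain that does not shrink with $\alpha$. The oscillation overloads $c$ and sends $Z$ back to zero. Four cells are used because a given stepsize may fail to produce this sequence in a particular one.

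### C. The Cycle

*Lemma 3:* Let $\alpha\le1$ and $k_0=\lceil R/\alpha\rceil$. Start a cell from any routing on the intended paths with $Z=0$. Then $Z+u\le V$ throughout the next $k_0$ sweeps, and the routing after these sweeps does not depend on the starting one.

*Proof:* Since $g_3\le G+4$, we have $Z\le(G+4)(R+1)$ in these sweeps. Hence $Z+u\le V$, $H=-4$, and $Q=0$. Pair 3 therefore evolves independently of the other two. Also $g_1,g_2\le-1$, so their ladders are emptied, by (F2). **Q.E.D.**

In Lemmas 4–6, assume

$$B/M\le\alpha\le\alpha_0, \tag{3}$$

and start from the initial routing. Constants hidden in $O(\cdot)$ do not depend on $\alpha_0$.

As long as $z+u\le\tau$, we have $H\le0$, and each update of pair 3 raises $Z$ by between $\alpha(G-5)$ and $\alpha(G+4)$. This can last for fewer than $B/\alpha-2$ sweeps. All the events below thus occur within $B/\alpha\le M$ sweeps. In that time, each pair has at most $B/\alpha$ active ladder paths, and its total exchange is at most $M^2\alpha\eta\le\alpha^3$. Note also that $\eta\le\alpha^4$.

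*Lemma 4:* Let $k_2$ be the first sweep that starts with $z\ge-\eta$. Before it, $z+u\le\alpha G$ and $Q$ is nondecreasing. At its start:

- (i) $u_1=u_2=0$;
- (ii) $z$ has a value $z_0\in[-\eta,\alpha G]$ that is the same in all four cells;
- (iii) at least $10/\alpha$ ladder paths of pair 1, and at least $1/(3C\alpha)$ of pair 2, carry at least $\alpha/2$ each;
- (iv) at most $1.5/\alpha$ ladder paths of pair 2 have received flow from its direct path.

*Proof:* While $Z\le V-R-1$, we have $H=-4$, and the ladders of pairs 1 and 2 stay empty. Let $k_1$ be the first sweep that starts with $Z\ge V+1$. At most $1/(500\alpha)$ sweeps start with $Z$ between these two levels, and $g_1,g_2\le3$. So each of the two ladders carries at most $0.006$ at the start of sweep $k_1$. Up to this time $y\ge2$ and $F=1$, so the four cells behave identically.

During the next $R/\alpha+2$ sweeps, $V+1\le Z\le2V+1$. Hence $Q=H=0$ and $g_1,g_2\ge1$. By (F1), both direct paths are emptied, that of pair 2 within $1/\alpha+2$ sweeps. This gives (iv).

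Afterwards, $g_1=g_2=-2\psi(z/2)>\eta$ as long as $z<-\eta$. Thus $u$ stays zero, which gives (i) and the claims preceding it. The lengths seen by pair 3 have never depended on $\kappa$ or $\tau$, which gives (ii).

For (iii), consider the first $\lfloor R/(6\alpha)\rfloor$ sweeps from $k_1$. In them $y\ge2$, so $g_1=3$ and $g_2=1$. Apply Lemma 2, with $E\le0.006$, to pair 1 over these sweeps and to pair 2 over the first $\lfloor1/(2\alpha)\rfloor$ of them. At most $0.03/\alpha$ updates are discarded. The numbers of distinct chosen paths are therefore at least

$$\frac{R/6-0.04}{C\alpha}\ge\frac{10}{\alpha}\qquad\text{and}\qquad\frac{0.46}{C\alpha}\ge\frac1{3C\alpha}.$$

Each of these paths receives at least $\alpha(1-\eta)$ and loses at most $\alpha^3$ before sweep $k_2$. **Q.E.D.**

A *move* will mean a sweep under AAA, and a single update of pair 1 or pair 2 under OSA.

*Lemma 5:* In at least one cell, there is a move such that $z+u\le\tau-\sigma/2$ at all times before it, while $z>0$ and $z+u\ge\tau+\sigma$ just after it. From the start of sweep $k_2$ until just before this move, the total variation of $Q$ is at most 1.

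*Proof:* For each $\kappa$, we analyze an auxiliary cell in which $H=0$ for all $Z+u\ge V+1$. An actual cell agrees with it until $z+u$ first exceeds $\tau$.

Put $\rho_i=-g_i$. While $u\le3\sigma$ and $|z|\le\sigma/4$, both uses of $\psi$ are in its linear range, so

$$\rho_1=z-u-\kappa y,\qquad \rho_2=z-u+\kappa y. \tag{4}$$

Let $s_i$ be the increase of $u_i$ in an update of pair $i$. By (F3),

$$s_i\le B([\rho_i]^++\eta). \tag{5}$$

In sweeps $k_2$ and $k_2+1$, Lemma 4(i), Lemma 4(iv), and the bound on exchange also give

$$s_2\le1.5[\rho_2]^++2\alpha^3. \tag{6}$$

Suppose that $\rho_i>0$, and that the values $[\rho_i]^+$ from sweep $k_2$ through the current update sum to at most $1/4$. Then each path in Lemma 4(iii) still has enough flow to lose $\alpha\rho_i$. Hence

$$s_1\ge10\rho_1\quad(i=1),\qquad s_2\ge\frac{\rho_2}{3C}\quad(i=2). \tag{7}$$

*Step 1: the oscillation starts.* We claim that, for one of the two values of $\kappa$, sweep $k_2$ or $k_2+1$ starts with

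$$\kappa z\ge10\alpha G,\qquad \kappa u\le z/10. \tag{8}$$

If $\kappa_2z_0\ge10\alpha G$, take $\kappa_2$ and sweep $k_2$. Otherwise, take $\kappa_1$. Under either policy, (4) and (5) show that sweep $k_2$ ends with

$$u\le B(2+\kappa_1B)([z_0]^++\eta).$$

Thus $\kappa_1u\le\alpha G/50+O(\alpha^4)$. The next sweep starts with $z\ge\alpha G/2$, so (8) holds.

At the first move after (8), both $\rho_i$ lie in $[0.8z,1.2z]$. By (6) and (7), this move ends with $u_1\ge8z$ and $u_2\le2z$, where $z$ is the value before the move. Between successive moves, $z$ rises by at most $\alpha G$. Just before the next move, we therefore have

$$z>0,\qquad |y|\ge u/2,\qquad \kappa u\ge20(z+\alpha G). \tag{9}$$

Under OSA, the pair to be updated next is the one with the smaller $u_i$. By (5) and (9), $u=\Theta(\alpha)$ at this point.

*Step 2: the oscillation grows.* Suppose that (9) holds before a move and that $u\le3\sigma$. Then $|z-u|\le\kappa u/20$. By (4), the pair with the smaller $u_i$ has

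$$\kappa u/3\le\rho_i\le2\kappa u.$$

The other pair has gap at least $\kappa u/3>\eta$, so its direct flow does not increase. By (7), the smaller direct flow increases by at least $\kappa u/(9C)\ge10u$. Thus $u$ grows at least tenfold, the two pairs exchange roles, and (9) holds again.

The conditions for (4) and (7) hold inductively. Geometric growth allows only $O(\log(1/\alpha))$ moves with $u\le3\sigma$. During them, $z=O(\alpha\log(1/\alpha))\le\sigma/4$. The values $[\rho_i]^+$ sum to at most

$$O(\alpha)+2\kappa\cdot3\sigma\cdot\tfrac{10}{9}<\tfrac14 .$$

*Step 3: choice of $\tau$.* Consider the first move that ends with $u>\sigma$. If it ends with $u\ge3\sigma$, it has the required properties in the cell with $\tau=2\sigma$. Otherwise, the next move ends with $u\ge10\sigma$ and has them in the cell with $\tau=4\sigma$.

Before the selected move, $Q=2+z-u$ and $z$ is increasing. Also, $u$ is $O(\alpha)$ until (9) first holds, and it then increases to at most $3\sigma$. This gives the bound on the variation of $Q$. **Q.E.D.**

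*Lemma 6:* In the cell of Lemma 5, the first update of pair 3 after the selected move sets $Z=0$. From that move until this update, $z+u\ge\tau+3\sigma/4$.

*Proof:* At most one update of pair 2 intervenes, and it lowers $u$ by at most $\alpha(\Lambda+3)\le\sigma/4$. This proves the second claim. Pair 3 then sees $H=\Lambda$, so $g_3\le G-\Lambda$.

In each earlier update of pair 3, its direct path lost $S_k=\alpha(G-Q-H-\eta_k)$, with $0\le\eta_k\le\eta$. Between two such updates, $Z$ gained at least $\alpha(G-5)$ and $u$ lost at most $6\alpha$. The successive values of $H$ are therefore nondecreasing, with total variation at most 4. Those of $Q$ have total variation at most 4, by Lemmas 4 and 5. Hence

$$\sum_k|S_{k+1}-S_k|\le9\alpha\le S_0/100 .$$

Lemma 2 applies with $E=0$. Every ladder path of pair 3 thus carries at most

$$C\alpha(G+4)+\alpha^3<\alpha(\Lambda-G).$$

By (F2), all of them are emptied. **Q.E.D.**

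*Proof of Theorem 1:* We first show that $D-D^*\ge\sigma$ whenever some cell is in one of two situations.

- If $z+u\le\tau-\sigma/2$, move $\sigma/4$ units of pair 3 from its direct path to a ladder path. Throughout this shift $H\le0$, so the cost falls by at least $(G-5)\sigma/4\ge\sigma$.
- If $z>0$ and $z+u\ge\tau+3\sigma/4$, move $\sigma/4$ units from ladder paths to the direct path. Throughout this shift $H=\Lambda$, so the cost falls by at least $(\Lambda-G)\sigma/4\ge\sigma$.

Suppose that (3) holds, and take the cell of Lemma 5. By Lemma 6, some sweep $k_3>k_0$ starts with $Z=0$. By Lemma 3, the routing of this cell at sweep $k_3+k_0$ equals its routing at sweep $k_0$. The cell is periodic from then on. By Lemmas 3, 5, and 6, it is always in one of the two situations.

If $\alpha\ge\alpha_0$, the thirteenth pair moves its entire demand at every update. Its excess cost is always $1/(4\alpha_0)\ge\sigma$.

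If $\alpha<B/M$, Lemma 3 keeps every cell in the first situation for at least $R/\alpha>M/4$ sweeps.

The initial cost, and hence $D^*$, is bounded by an absolute constant. So an excess of $\sigma$ is a relative error greater than some absolute $\varepsilon_0>0$.

It remains to restore (A1)–(A3). Subdivide each ladder link into two links, each link of a direct path into $q$ links, and every other link into $6q$ links. Divide each cost equally among the parts. A direct path now has at most $5q$ hops, and every competing path has at least $6q$, so (A3) holds. The degrees are at most 13, and both $n$ and $h_{\min}$ are $\Theta(q)$.

Every link now has length $\Theta(1/q)$ and second derivative $O(1/q)$. Multiplying all costs by a suitable factor $\Theta(q)$ gives (A2). This changes neither the relative errors nor the trajectories, provided the stepsize is divided by the same factor. Hence $\alpha_*=\Theta(1/(qM))$, and $M=2^{\Theta(n)}$ completes the proof. **Q.E.D.**

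In the restored units, Lemma 4(iii) gives $N_{\max}=\Omega(1/(\alpha h_{\min}))$ throughout the range of stepsizes corresponding to (3). This is the sense in which new paths cancel a reduction of the stepsize.

## V. THE UPPER BOUND AND THE ADAPTIVE STEPSIZE

The upper bound follows the descent argument of [7], with the number of paths kept explicit.

*Proof of Theorem 2:* Write $h=h_{\min}$. By (A2) and (A3), every path that becomes active has at most $\gamma h$ hops. There are at most $J=|W|\delta^{\gamma h}$ such paths. Put $\mu=2\lambda\gamma h$ and $\alpha=1/(\mu J)$.

Moving a total flow $t$ among these paths changes the link flows by at most $2\gamma ht$ in the $l_1$ norm and at most $t$ in the $l_\infty$ norm. It therefore changes any difference of path lengths by at most $\mu t$. The second-order term of the cost is at most $\mu t^2/2$.

Let $s_p$ be the flow removed from $p$ in an iteration, and let $g_p=d_p-d_{\bar p}$. Since $s_p\le\alpha g_p$, the cost falls by at least

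$$\frac1\alpha\sum s_p^2-\frac\mu2\Big(\sum s_p\Big)^2\ge\frac1{2\alpha}\sum s_p^2 .$$

A sweep that moves a total flow $t$ thus lowers the cost by at least $\mu t^2/2$.

Suppose that $D-D^*>\varepsilon D^*$ at the start of a sweep. By convexity, some path has $x_pg_p\ge\varepsilon D^*/J$. Either $\mu t\ge g_p/2$, or the path retains at least half of its excess length until its pair is updated. In both cases, $t\ge\min\{x_p,\alpha g_p/2\}$. Since $x_p\le r$ and $g_p\le\gamma^2h$, we obtain $t=\Omega(\varepsilon D^*/(hJ^2))$.

The initial cost is at most $\gamma hD^*$, and $D^*\ge1$. Therefore $T(\varepsilon)=O(h^2J^4\varepsilon^{-2})$. **Q.E.D.**

*Proof of Theorem 3:* Let $q=\lceil1/\varepsilon\rceil$ and $g=10\varepsilon$. A single pair of demand 1 has two routes. One is a direct link of constant length $2+g$, which initially carries the demand. The other is a ladder followed by a link of length 1. Add a return link of length 1.

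Subdivide the ladder links into two parts and the other links into $q$ parts, and multiply all costs by $2q$. Then (A1)–(A3) hold, and $n$ and $h_{\min}$ are $\Theta(q)$. In the original units, the stepsize is $\beta'/N(k)$ with $\beta'=\Theta(\beta)$.

Consider the first $M$ iterations, for as long as the ladder flow $X$ is at most $1/2$. At such iterations,

$$D\ge2+g/2>(1+\varepsilon)(2+\eta)\ge(1+\varepsilon)D^* .$$

Each chosen path receives at least $\beta'g/(2M)$, whereas the total exchange is at most $M\beta'\eta=\beta'M^{-3}$. For small $\varepsilon$, every chosen path therefore stays active. Thus $N(k)$ is nondecreasing and, for $k\ge1$, equals the number of active ladder paths. The recursion in Lemma 2 also gives $|\xi_j|\le\beta'g+\beta'M^{-3}\le2\beta'g$.

Group the iterations into blocks on which $1.005^i\le N(k)<1.005^{i+1}$. Lemma 2 applies to each block, with $E\le2\beta'g$. The updates that it discards move $O(\beta'g)$ flow in total. There are at most $C(1.005^{i+1}+1)$ other updates in the block, and each moves at most $\beta'g/1.005^i$.

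Each block therefore raises $X$ by $O(\beta g)$. After $k$ iterations, $X=O(\beta\varepsilon\log(k+1))$. Hence

$$T(\varepsilon)\ge\min\{M,\,2^{\Omega(1/(\beta\varepsilon))}\}=2^{\Omega(1/\varepsilon)}. $$

**Q.E.D.**

## VI. CONCLUSION

We have shown that, for convex costs with bounded derivatives, the unscaled GP algorithm does not keep its own set of active paths small. Under (A1)–(A3), with suitable fixed constants and 13 OD pairs, its worst-case complexity at a fixed small accuracy is $2^{\Theta(h_{\min})}$ for the best constant stepsize. Setting the stepsize from the current number of paths per link does not give a polynomial bound either.

These results do not contradict [7], where the number of active paths is bounded by hypothesis. They show that, for this class of costs, the hypothesis separates a linear dependence on the diameter from an exponential one.

The constants in the construction are very large, and we do not suggest that the cycle is typical. The proof uses linear portions of the costs to obtain exact periodicity, and nearly linear ladders to keep the exchange small. Whether the lower bound persists for M/M/1 costs, or with second-derivative scaling, remains open.

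## APPENDIX

*Proof of Lemma 1:* We use the second-moment argument for dilations of Alon and Peres [13]. Fix $I$, and call $\theta$ *bad* if the points $k\theta$, $k\in I$, lie in an arc of length $3/4$.

Let $\theta$ and $\phi$ be independent and uniform on the circle. The points $k\theta+\phi$ are uniform and pairwise independent. The number of them in $[0,1/8]$ has mean $C/8$ and variance at most $C/8$. By Chebyshev's inequality, it is zero with probability at most $8/C$.

For every bad $\theta$, this number is zero with probability at least $1/8$ over $\phi$. The bad set therefore has measure at most $64/C$. A uniform point of $[1/3,2/3]$ is bad with probability at most $192/C<1/2$.

Choose $\theta_1,\dots,\theta_q$ independently in this interval. The expected number of sets $I$ for which all of them are bad is less than $M^C2^{-q}\le1$. Some choice therefore leaves no such set. **Q.E.D.**

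## REFERENCES

[1] D. P. Bertsekas, "Optimal routing and flow control methods for communication networks," in *Analysis and Optimization of Systems*. New York: Springer-Verlag, 1982, pp. 615–643.

[2] D. P. Bertsekas and R. G. Gallager, *Data Networks*. Englewood Cliffs, NJ: Prentice-Hall, 1987.

[3] R. Jayakrishnan, W. K. Tsai, J. N. Prashker, and S. Rajadhyaksha, "A faster path-based algorithm for traffic assignment," *Transportation Research Record*, no. 1443, 1994.

[4] J. N. Tsitsiklis and D. P. Bertsekas, "Distributed asynchronous optimal routing in data networks," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 325–332, 1986.

[5] Z.-Q. Luo and P. Tseng, "On the rate of convergence of a distributed asynchronous routing algorithm," *IEEE Trans. Automat. Contr.*, vol. 39, 1994.

[6] J. K. Antonio, W. K. Tsai, and G. M. Huang, "Time complexity of a path-formulated optimal routing algorithm," *IEEE Trans. Automat. Contr.*, vol. 39, 1994.

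[7] W. K. Tsai, J. K. Antonio, and G. M. Huang, "Complexity of gradient projection method for optimal routing in data networks," *IEEE/ACM Trans. Networking*, vol. 7, 1999.

[8] L. Fratta, M. Gerla, and L. Kleinrock, "The flow deviation method: An approach to store-and-forward communication network design," *Networks*, vol. 3, 1973.

[9] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013, pp. 427–435.

[10] J. A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. Comput.*, vol. 49, 2020.

[11] A. Cassioli, D. Di Lorenzo, and M. Sciandrone, "Decomposition methods based on projected gradient for network equilibrium problems," Optimization Online preprint, 2011.

[12] R. M. Gray, "Oversampled sigma-delta modulation," *IEEE Trans. Commun.*, vol. COM-35, 1987.

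[13] N. Alon and Y. Peres, "Uniform dilations," *Geom. Funct. Anal.*, vol. 2, 1992.
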